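\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{trace}
\newcommand{\Es}{\mathbb{E}_s}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{D_{\mathrm{TV}}(\pi'\parallel\pi)[s]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Random Horizon Proof of the\\ Average-Reward Policy Improvement Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the policy improvement bound of \citet{zhang2021} for average-reward Reinforcement Learning (RL), with the same hypothesis and the same constant. Existing proofs first bound the distance between two stationary distributions. This takes a generalized matrix inverse and a further result that ties the inverse to Kemeny's constant. We instead add up advantages until the new policy reaches a randomly drawn target state. The sum telescopes, and its expected number of terms is Kemeny's constant minus one. The bound then follows by averaging one equation. The argument works for any stopping rule whose final distribution does not depend on the starting state, and so it also covers unichain problems.
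\end{abstract}

\section{Introduction}

Trust region methods in RL judge a new policy by a surrogate objective, namely its expected advantage on the states visited by the current policy. They are justified by bounds on the gap between this surrogate and the true change in performance \citep{kakade2002,schulman2015,achiam2017}. Under discounting, these bounds grow with the effective horizon $1/(1-\gamma)$.

The average reward criterion has no built-in horizon. \citet{zhang2021} showed that a bound of the same form nevertheless holds, with \emph{Kemeny's constant} as the time scale. Their proof goes through the perturbation theory of stationary distributions, as do the later treatments of \citet{ma2021} and \citet{dai2021}. On that route, Kemeny's constant appears at the end of a matrix calculation.

In this paper we use the constant directly as a horizon. By definition, it measures how long the chain takes to reach a target drawn from its stationary distribution. A trajectory stopped at such a target ends in the same distribution wherever it began, and we show that this is enough to prove the bound.

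The paper makes two contributions:
\begin{itemize}
\item We prove Theorem 1 of \citet{zhang2021} in full from the Bellman equations and one telescoping sum. The proof inverts no matrix and never compares the two stationary distributions. All of it is in Section~\ref{sec:proof}.
\item We show that the random target can be replaced by any stopping rule that forgets the starting state. In particular, the bound remains true for aperiodic unichain problems (Appendix~\ref{app:unichain}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We work with a Markov Decision Process (MDP) with finite state space $\cS$, finite action space $\cA$, transition probabilities $P(s'|s,a)$ and rewards $r(s,a)$. A stationary policy $\pi$ induces the transition matrix $P_\pi(s'|s)=\sum_a\pi(a|s)P(s'|s,a)$. Functions and distributions on $\cS$ are column vectors. The main text uses the first assumption below, and Appendix~\ref{app:unichain} uses the second, which is weaker.

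\begin{assumption}[Ergodic]\label{as:ergodic}
Each matrix $P_\pi$ is irreducible and aperiodic.
\end{assumption}
\begin{assumption}[Aperiodic Unichain]\label{as:unichain}
Each matrix $P_\pi$ has exactly one recurrent class, and that class is aperiodic.
\end{assumption}

In both cases there is a unique distribution $d_\pi$ with $d_\pi^\top P_\pi=d_\pi^\top$, the powers $P_\pi^t$ converge geometrically to $\one d_\pi^\top$, and every recurrent state is reached in finite expected time.

\medskip\noindent\textbf{Average Reward Criterion}\\
The \emph{average reward} of $\pi$ is $\rho(\pi)=\E_{s\sim d_\pi,\,a\sim\pi}[r(s,a)]$, and its \emph{bias} is
\[
\bar V^\pi(s)=\sum_{t=0}^\infty \mathbb{E}_{\pi}\big[r(s_t,a_t)-\rho(\pi)\,\big|\,s_0=s\big].
\]
Fixing the first action $a_0=a$ as well gives the \emph{action-bias} $\bar Q^\pi(s,a)$. The \emph{advantage} is $\bar A^\pi(s,a)=\bar Q^\pi(s,a)-\bar V^\pi(s)$. Conditioning on the first step yields the Bellman equations
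\begin{equation}\label{eq:bellman}
\bar A^\pi(s,a)=r(s,a)-\rho(\pi)+\sum_{s'}P(s'|s,a)\bar V^\pi(s')-\bar V^\pi(s),
\qquad \E_{a\sim\pi}[\bar A^\pi(s,a)]=0 .
\end{equation}

\medskip\noindent\textbf{Kemeny's Constant}\\
Under Assumption~\ref{as:ergodic}, let $M^\pi(s,j)$ be the mean of the first time $t\ge1$ at which the chain $P_\pi$, started at $s$, is in state $j$. \emph{Kemeny's constant} is $\kappa^\pi=\sum_j d_\pi(j)M^\pi(s,j)$. This sum is the same for every $s$, and its term $j=s$ equals one \citep{kemeny1960}. Thus
\begin{equation}\label{eq:kemeny}
\kappa^\pi-1=\sum_{j\ne s}d_\pi(j)M^\pi(s,j)\qquad\text{for all }s\in\cS .
\end{equation}
These two facts come with the definition of the constant, and Appendix~\ref{app:kemeny} recalls their short proof. We put $\kappa^\star=\max_\pi\kappa^\pi$.

\medskip\noindent\textbf{Comparing Two Policies}\\
Given a current policy $\pi$ and a new policy $\pi'$, we write
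\[
\Delta=\rho(\pi')-\rho(\pi),\qquad
f(s)=\E_{a\sim\pi'}[\bar A^\pi(s,a)],\qquad
\TV=\tfrac12\sum_a|\pi'(a|s)-\pi(a|s)| .
\]
The surrogate objective is $d_\pi^\top f$, so the task is to bound $|\Delta-d_\pi^\top f|$.

\section{Improvement Guarantees via Perturbation Theory}\label{sec:old}

The proof of \citet{zhang2021} has six steps.
\begin{enumerate}[(i)]
\item The Bellman equations give the performance difference identity $\Delta=d_{\pi'}^\top f$.
\item H\"older's inequality reduces the problem to bounding $\|d_{\pi'}-d_\pi\|_1$.
\item The fundamental matrix $Z^{\pi'}=(I-P_{\pi'}+\one d_{\pi'}^\top)^{-1}$ is used to write $d_{\pi'}^\top-d_\pi^\top=d_\pi^\top(P_{\pi'}-P_\pi)Z^{\pi'}$, an identity that goes back to \citet{schweitzer1968}.
\item A formula quoted from \citet{kemeny1960} expresses $Z^{\pi'}$ through $M^{\pi'}$, and a rank-one term is cancelled.
\item The operator norm of the remaining matrix is found to be $\kappa^{\pi'}-1$.
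\item The triangle inequality bounds $\|(P_{\pi'}-P_\pi)^\top d_\pi\|_1$ by twice the average divergence between the policies.
\end{enumerate}
\citet{dai2021} keep steps (i)--(iii) and (vi), with the group inverse of $I-P_{\pi'}$ in place of $Z^{\pi'}$. They obtain a sharper bound in terms of the ergodicity coefficient of that inverse. To pass from there to Kemeny's constant, they quote the theorem of \citet{seneta1993} that this coefficient is at most the trace of the inverse.

The proof in the next section keeps a one-line form of (i) and of (vi). It replaces (ii)--(v), including the quoted results, by a telescoping sum.

\section{Main Results}

\subsection{Average Reward Policy Improvement Theorem}\label{sec:proof}

A discounted sum of advantages is the expectation of an ordinary sum cut off at a geometric time. We use a different random horizon. Draw a target $J\sim d_{\pi'}$, independently run the chain $P_{\pi'}$ from $s_0=s$, and stop at
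\[
T=\min\{t\ge0:\ s_t=J\}.
\]
Write $\Es$ for the expectation over both the target and the trajectory. By construction and by \eqref{eq:kemeny},
\begin{equation}\label{eq:horizon}
s_T\sim d_{\pi'}\quad\text{and}\quad \Es[T]=\kappa^{\pi'}-1\qquad\text{for every starting state }s .
\end{equation}
The advantage collected before time $T$ accounts exactly for the gap between $f$ and $\Delta$.

\begin{lemma}\label{lem:u}
Under Assumption~\ref{as:ergodic}, the function $u(s)=\Es\big[\sum_{t<T}f(s_t)\big]$ satisfies $f-\Delta\one=u-P_{\pi'}u$.
\end{lemma}

\begin{proof}
Let $g=\bar V^{\pi'}-\bar V^\pi$. Expand $\bar A^\pi(s,a)-\bar A^{\pi'}(s,a)$ by \eqref{eq:bellman} and average over $a\sim\pi'$. The rewards cancel, which leaves
\begin{equation}\label{eq:g}
f-\Delta\one=g-P_{\pi'}g .
\end{equation}
We sum this along the trajectory. The event $\{t<T\}$ is determined by $J,s_0,\dots,s_t$, and given these variables $g(s_{t+1})$ has mean $(P_{\pi'}g)(s_t)$. Therefore
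\begin{equation}\label{eq:telescope}
\Es\Big[\sum_{t<T}(g-P_{\pi'}g)(s_t)\Big]
=\Es\Big[\sum_{t<T}\big(g(s_t)-g(s_{t+1})\big)\Big]
=g(s)-\Es[g(s_T)],
\end{equation}
where expectations may be taken term by term because $g$ is bounded and $\Es[T]<\infty$. By \eqref{eq:g}, the left side is $u(s)-\Delta\,\Es[T]$. By \eqref{eq:horizon}, neither $\Es[T]$ nor $\Es[g(s_T)]$ depends on $s$. So $u-g$ is constant, and $u$ may replace $g$ in \eqref{eq:g}.
\end{proof}

Averaging Lemma~\ref{lem:u} over the states visited by the current policy gives the bound.

\begin{theorem}[{\citealp[Theorem 1]{zhang2021}}]\label{thm:main}
Let Assumption~\ref{as:ergodic} hold, let $\pi$ and $\pi'$ be stochastic policies, and put $\xi=(\kappa^\star-1)\max_s\E_{a\sim\pi'}|\bar A^\pi(s,a)|$. Then
\[
\Big|\rho(\pi')-\rho(\pi)-\E_{\substack{s\sim d_\pi\\ a\sim\pi'}}\big[\bar A^\pi(s,a)\big]\Big|
\le 2\xi\E_{s\sim d_\pi}\big[\TV\big].
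\]
\end{theorem}

\begin{proof}
Multiply the identity of Lemma~\ref{lem:u} by $d_\pi^\top$ and use $d_\pi^\top=d_\pi^\top P_\pi$:
\begin{equation}\label{eq:error}
\Delta-d_\pi^\top f=d_\pi^\top(P_{\pi'}-P_\pi)u
=\E_{s\sim d_\pi}\Big[\sum_a\big(\pi'(a|s)-\pi(a|s)\big)\sum_{s'}P(s'|s,a)u(s')\Big].
\end{equation}
At every state, $|u(s)|\le\Es[T]\,\|f\|_\infty\le\xi$. The sum over $s'$ is an average of values of $u$, so the expression in brackets is at most $2\xi\,\TV$ in absolute value.
\end{proof}

The absolute value covers both the upper and the lower bound of the original statement. As with the original proof, the argument allows $\xi$ to be lowered to $(\kappa^{\pi'}-1)\|f\|_\infty$.

\subsection{The Role of the Horizon}

The proof has one displayed equation for each ingredient of the statement. Equation~\eqref{eq:g} comes from the advantage function, \eqref{eq:telescope} brings in Kemeny's constant, and \eqref{eq:error} produces the average divergence. The factor $\xi$ needs no calculation, since it is an expected number of terms times a bound on each term.

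The proof also uses very little about $T$. It needs only that $s_T$ has the same law from every start and that $\Es[T]$ is bounded. Even the fact that $\Es[T]$ is independent of $s$ can be dropped, at the cost of one extra line (Theorem~\ref{thm:general} in Appendix~\ref{app:unichain}). Other stopping rules can be much faster. For example, if all rows of $P_{\pi'}$ are equal, then $T=1$ will do, whereas $\kappa^{\pi'}-1=|\cS|-1$.

\section{Related Work}

Theorem~\ref{thm:main} is due to \citet{zhang2021}. \citet{ma2021} and \citet{dai2021} gave versions that cover the discounted and average criteria together, in both cases by bounding the distance between state distributions. Kemeny's constant had appeared earlier in perturbation bounds of \citet{seneta1993}, as a trace, and of \citet{hunter2006}. Our contribution is the proof, and we do not claim to improve on the constant of \citet{dai2021}.

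The closest argument we know is that of \citet{ortner2024}, which also avoids matrix inverses. Ortner writes down an explicit formula for the bias of a Markov reward process in terms of mean first passage times, and verifies it from the linear equations that these times satisfy. He then bounds the span of the bias by Kemeny's constant. His perturbation bounds involve the worst row of the perturbation rather than an average over states, and he does not treat Theorem~\ref{thm:main}. His formula can, however, stand in for Lemma~\ref{lem:u} in our proof, as we show in Appendix~\ref{app:kemeny}. Lemma~\ref{lem:u} instead starts from a solution $g$ that the MDP already supplies. It uses no equations for passage times, which is why it carries over to other stopping rules.

The individual tools are known. Equation~\eqref{eq:g} is the pointwise form of the performance difference identity \citep{kakade2002,evendar2009}. A discounted counterpart of \eqref{eq:error}, written with the difference of the action-value functions, is Lemma 5 of \citet{tomczak2019}. Equation~\eqref{eq:telescope} is Dynkin's formula; see \citet{pitman1977} for its form in terms of occupation measures. Bounding a bias by the time needed to reach a fixed state or set is a standard technique \citep{glynn1996,jaksch2010}. The random target view of Kemeny's constant is discussed by \citet{hunter2006} and \citet{doyle2009}. Stopping rules that forget the starting state were studied by \citet{aldous1997} and \citet{lovasz1998}. To our knowledge, the policy improvement bound has not previously been derived by stopping the sum of advantages at a random target.

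\section{Conclusion}

We have proved the average-reward policy improvement bound by subtracting two Bellman equations, summing the result up to a random target, and averaging over the current policy's states. In this proof $\kappa^{\pi'}-1$ is the mean length of a horizon, just as $1/(1-\gamma)$ is under discounting. Any other horizon after which the starting state is forgotten gives a bound of the same form.

\appendix
\section*{Supplementary Materials}

\section{Kemeny's Constant and First Passage Times}\label{app:kemeny}

We verify the two classical facts behind \eqref{eq:kemeny}. The argument for the second is that of \citet{doyle2009}.

\begin{proposition}
Under Assumption~\ref{as:ergodic}, $d_\pi(j)M^\pi(j,j)=1$ for every $j$, and $\sum_j d_\pi(j)M^\pi(s,j)$ does not depend on $s$.
\end{proposition}

\begin{proof}
Let $H^\pi$ be $M^\pi$ with its diagonal set to zero. Conditioning on the first step gives
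\begin{equation}\label{eq:firststep}
M^\pi(s,j)=1+(P_\pi H^\pi)(s,j).
\end{equation}
Averaging over $s\sim d_\pi$ cancels the off-diagonal terms and leaves $d_\pi(j)M^\pi(j,j)=1$. Averaging over $j\sim d_\pi$ then shows that $k=H^\pi d_\pi$ satisfies $k=P_\pi k$. Hence $k=\lim_t P_\pi^tk$ is a constant vector.
\end{proof}

\noindent\textbf{A variant of the proof.}
Apply \eqref{eq:firststep} to $\pi'$ and sum over $j$ with weights $d_{\pi'}(j)f(j)$. For $w(s)=-\sum_{j\ne s}d_{\pi'}(j)f(j)M^{\pi'}(s,j)$, this gives $f-(d_{\pi'}^\top f)\one=w-P_{\pi'}w$, which is Theorem 2 of \citet{ortner2024} for the reward $f$. Multiplying \eqref{eq:g} by $d_{\pi'}^\top$ gives $d_{\pi'}^\top f=\Delta$, and \eqref{eq:kemeny} gives $\|w\|_\infty\le\xi$. So $w$ may be used in place of $u$ in \eqref{eq:error}. This variant is about as short as the proof in Section~\ref{sec:proof}, but it is specific to first passage times.

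\section{General Stopping Rules and Aperiodic Unichain MDPs}\label{app:unichain}

A \emph{stopping rule} for the chain $P_{\pi'}$ is a random time $T\ge0$ such that each event $\{t<T\}$ is determined by $s_0,\dots,s_t$ and an auxiliary random variable independent of the chain. The derivation of \eqref{eq:telescope} is valid for every stopping rule of finite mean and for every function on $\cS$ in place of $g$. Equation~\eqref{eq:g} uses only \eqref{eq:bellman}, so it holds under Assumption~\ref{as:unichain}.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:unichain} hold. Suppose that $T$ is a stopping rule for $P_{\pi'}$ and $\nu$ is a distribution such that $s_T\sim\nu$ and $\Es[T]\le K<\infty$ from every starting state $s$. Then
\[
|\Delta-d_\pi^\top f|\le K\,(\max f-\min f)\E_{s\sim d_\pi}\big[\TV\big].
\]
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:g} by $d_{\pi'}^\top$ gives $\Delta=d_{\pi'}^\top f$, so $\min f-\Delta\le0\le\max f-\Delta$. By \eqref{eq:g} and \eqref{eq:telescope}, for every $s$,
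\[
g(s)-\nu^\top g=\Es\Big[\sum_{t<T}\big(f(s_t)-\Delta\big)\Big]\in\big[K(\min f-\Delta),\ K(\max f-\Delta)\big].
\]
Adding a suitable constant to $g$ therefore gives a function $u$ with $\|u\|_\infty\le K(\max f-\min f)/2$ and $f-\Delta\one=u-P_{\pi'}u$. Equation~\eqref{eq:error} holds for this $u$ and yields the claim.
\end{proof}

For an irreducible chain, the least admissible $K$ is the \emph{forget time} of \citet{lovasz1998}. The random target rule remains available when there are transient states, because $d_{\pi'}$ is supported on the recurrent class. Its mean is controlled by the trace of the fundamental matrix. The equality case below is the classical trace formula for Kemeny's constant \citep{kemeny1960}.

\begin{proposition}\label{prop:trace}
Under Assumption~\ref{as:unichain}, the random target rule satisfies $\Es[T]\le\Tr(Z^{\pi'})-1$ for all $s$, with equality under Assumption~\ref{as:ergodic}.
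\end{proposition}

\begin{proof}
Write $d=d_{\pi'}$ and $Z=Z^{\pi'}=I+\sum_{t\ge1}(P_{\pi'}^t-\one d^\top)$. Then $Z\one=\one$ and $(I-P_{\pi'})Z=I-\one d^\top$. Let $T_j=\min\{t\ge0:s_t=j\}$. For recurrent $j$, apply \eqref{eq:telescope} to the $j$th column of $Z$ and the rule $T_j$. Since $s_t\neq j$ for $t<T_j$, this gives
\[
Z(j,j)-Z(s,j)=d(j)\,\Es[T_j].
\]
For transient $j$ we have $d(j)=0$, so $Z(s,j)$ is the expected number of visits to $j$ from $s$. This number is $Z(j,j)$ times the probability of ever reaching $j$ from $s$, so $Z(j,j)-Z(s,j)\ge0$. Summing over all $j$ gives $\Tr(Z)-1\ge\Es[T]$, with equality if no state is transient.
\end{proof}

Since $\max f-\min f\le2\|f\|_\infty$, Theorem~\ref{thm:general} and Proposition~\ref{prop:trace} show that Theorem~\ref{thm:main} holds under Assumption~\ref{as:unichain} when $\kappa^\pi$ is read as $\Tr(Z^\pi)$. The unichain bound of \citet[Theorem 2]{zhang2021} has $\max_\pi\|Z^\pi\|_\infty$ in place of $\kappa^\star-1$. It follows from \eqref{eq:error} as well, because $u=Z^{\pi'}f$ satisfies $f-\Delta\one=u-P_{\pi'}u$ and $\|u\|_\infty\le\|Z^{\pi'}\|_\infty\|f\|_\infty$.

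\end{document}
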